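# Multi-Region Violation Certification for Assignment Predict-Then-Optimize Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decision pipelines score agents with a learned model and then solve an assignment problem. Their risk of failure has a closed form while the input uncertainty stays inside one optimal-basis region. Beyond that region, scenario generation needs a number of solves inversely proportional to the violation rate. We remove this dependence for the event that the optimal value, or the regret of a committed decision, exceeds a threshold. The predictor and the input distributions are arbitrary, provided that agents are independent and scores are bounded. We estimate the rate to any relative accuracy, and sample the violating inputs, with polynomially many solves times the number of *near misses* per violation. This ratio is polynomial throughout the interior of the large-deviation range, where the rate is exponentially small and the number of regions can be factorial. A ratio of the same kind is also a lower bound. The proof shows that a simple tempered sampler mixes rapidly and that the Chernoff bound for the optimal value is nearly exact. We apply the result to task assignment under Gaussian forecast errors, and show that two neighboring certification problems are NP-hard.

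## 1. Introduction.

A model predicts how well each worker would perform each task, and an optimizer staffs the tasks. Another predicts the value of each delivery slot to each customer, and an optimizer fills the slots over a congested network. In such *predict-then-optimize* (PTO) pipelines, a decision is committed on the basis of uncertain inputs. The standard measure of the resulting harm is the *regret*: the amount by which the best decision in hindsight beats the committed one (Elmachtoub and Grigas, 2022). An auditor wants to know how often the regret exceeds a limit and which inputs are responsible.

Scenario generation answers both questions, but it spends about $1/\nu$ solves on each violation when the violation rate is $\nu$. Birbil and Chi (2026) showed that one solve suffices for a linear pipeline whose Gaussian perturbation stays within a single optimal-basis region. They named as the central open direction a multi-region certificate whose cost is governed by the structure of the model and not by $\nu$. They also noted that their formulas fail for nonlinear predictors and for predicted costs, and they left the analysis of a tempered sampler to future work.

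We address these questions together for assignment pipelines with $n$ independent agents. Let $\nu(t)$ be the probability that the optimal value, or the regret, is at least $t$. Let $R$ be the range of the scores. Our algorithm certifies the threshold $\gamma$ with

$$
\mathrm{poly}(n)\cdot\frac{\nu(\gamma-6R)}{\nu(\gamma)}
$$

solves, up to logarithmic factors. The optimal value varies on the scale $nR$, so the window $6R$ is narrow. The audit thus costs what scenario generation would cost if it could draw only from the near misses. No region is ever enumerated.

**Related Work.** Our violation set is a union of exponentially many half-spaces in score space. Importance sampling for unions (Owen et al., 2019) needs a list of these half-spaces. Recent geometric proposals use a local expansion of the boundary (Wang et al., 2026), and the rates of Lipschitz methods deteriorate with the dimension (Bernard et al., 2022). Subset simulation (Au and Beck, 2001) and Metropolis sampling of exponentially tilted inputs (Hartmann, 2002) are widely used. Our sampler is of the second kind. To our knowledge, no polynomial guarantee was known for any method on the rare tail of a weighted assignment optimum.

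The closest results are in approximate counting. Feng et al. (2026) approximate two-terminal network reliability. OpenAI (2026) and Chen and Liu (2026) approximately count the common bases of two matroids, and the latter deduce an approximation scheme for the existence of disjoint paths in a random network. With finitely many scenarios per agent, the Laplace transform of our optimal value is a weighted count of common bases. Our Lemma 2 should be read as a valuated counterpart of that line of work, and we do not claim its mechanism as new. Moving a hole through near-perfect configurations goes back to Jerrum and Sinclair (1989) and Jerrum et al. (2004). Deriving mixing from the signature of a polynomial goes back to Anari et al. (2019). Our passage to arbitrary distributions uses a Jensen argument familiar from particle methods (Andrieu et al., 2018).

A Laplace transform yields a Chernoff bound, as in the Bernstein approximation of chance constraints (Nemirovski and Shapiro, 2006). For a general optimal-value function, this bound can exceed the rate by an exponential factor. Closing that gap is what turns counting into certification.

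The contributions are as follows.

- We prove that the tempered sampler, which redraws one agent at a time, mixes rapidly for every predictor and every product input law (Theorem 1).
- We prove a reverse Chernoff inequality: the Chernoff bound is correct up to a factor $32n^4$ and a threshold shift of $3R$ (Theorem 2).
- We obtain a relative-error certificate and a sampler for violating inputs at near-miss cost (Theorem 3). They run in polynomial time across the large-deviation range, including for affine predictors with Gaussian inputs (Corollaries 1 and 2).
- We show that near misses must be paid for, and that the assignment structure is needed (Propositions 1 and 2).

## 2. Problem Setting.

### 2.1. Assignment Pipeline.

There are $n$ agents and $m$ options. Agent $i$ has an input $X_i\sim P_i$. The inputs are independent, with joint law $P$. An arbitrary measurable predictor returns a *score vector* $\theta_i(X_i)\in\mathbb R^m$, whose entries may depend on each other in any way. Given score vectors $u_1,\dots,u_n$, the optimizer gives each agent one option and attains

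$$
F(u_1,\dots,u_n)=\max_{a\in[m]^n}\Big\{\sum_{i=1}^n u_i(a_i)-C(\ell(a))\Big\},\qquad \ell(a)=\sum_{i=1}^n e_{a_i}. \tag{1}
$$

Here $\ell(a)$ is the load on the options. The system cost $C$ equals $+\infty$ on infeasible loads.

**Assumption 1 (Substitutes).** The cost $C$ is M-convex. That is, it is finite somewhere, and for all feasible loads $\ell,\ell'$ and every $j$ with $\ell_j>\ell'_j$, some $k$ with $\ell_k<\ell'_k$ satisfies

$$
C(\ell-e_j+e_k)+C(\ell'+e_j-e_k)\le C(\ell)+C(\ell').
$$

**Assumption 2 (Bounded scores).** All scores lie in a known interval of length $R>0$.

Both assumptions are in force unless stated otherwise. The function $F$ is symmetric in its arguments. It changes by at most $R$ when one argument is replaced by any other score vector, including one that belongs to a different agent.

**Example 1 (Assignment with quotas and congestion).** Assumption 1 covers integer capacities, nested group quotas and separable convex costs. It also covers the least cost of supplying the loads through an arbitrary flow network with integer capacities (Murota, 2003). If there is a free outside option, a forbidden pair is modeled by a score below that of the outside option.

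**Example 2 (Matroid intersection).** Take two matroids on $[n]$ with rank functions $r_1,r_2$, and independent element weights in $[0,R]$. Create unit-capacity options $i^+$ and $i^-$. Agent $i$ scores its weight at $i^+$, zero at $i^-$, and $-2R$ elsewhere. Let $T_1$ index the occupied plus options and $T_2$ the unoccupied minus options. The cost $C=R\sum_{k=1}^2(|T_k|-r_k(T_k))$ is M-convex. Sending every misplaced agent $i$ to $i^-$ never lowers the objective, so (1) is the maximum weight of a common independent set. The score range is $3R$.

### 2.2. Violation Condition.

Write $f(x)=F(\theta_1(x_1),\dots,\theta_n(x_n))$. The violation set is

$$
S=\{x: f(x)\ge\gamma\}.
$$

This form includes a limit on the regret of a committed assignment $a^0$. Subtract $\theta_i(x_i)(a_i^0)$ from every score of agent $i$. The new optimal value is the regret minus the constant $C(\ell(a^0))$, and the new score range is $2R$. The auditor's scores need not be the ones from which $a^0$ was computed.

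### 2.3. Violation Rate and Near-Miss Ratio.

Let $\nu(t)=P(f\ge t)$, and assume that the violation rate $\nu=\nu(\gamma)$ is positive. The violation distribution is $Q=P(\cdot\mid S)$. For a window $s>0$, the *near-miss ratio* is

$$
H_s=\frac{\nu(\gamma-s)}{\nu(\gamma)}=\frac1{P(f\ge\gamma\mid f\ge\gamma-s)}.
$$

An algorithm may draw from each $P_i$ and evaluate $f$. We call one evaluation a *solve*. In the examples, a solve is a minimum-cost flow or matroid intersection computation. The $P_i$ may describe perturbations of a deployed input or an entire population, so local and global certification are treated alike.

## 3. Hardness of Certification.

We first adapt the sampling lower bound of Birbil and Chi (2026) to individual instances.

**Proposition 1 (Near-miss lower bound).** *Suppose that $H_s\ge4$ and that the scores of some agent can be raised by $s$ without leaving the interval of Assumption 2. Consider an algorithm that learns the score distributions only from draws and, for all such distributions, estimates the rate within a factor $1\pm\frac12$ with probability at least $3/4$. If it stops within $M$ draws with probability at least $3/4$ on the given instance, then $M\ge H_s/16$.*

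*Proof.* Modify the instance by raising all scores of that agent by $s$ with probability $p=4/H_s$, independently of everything else. The new rate is at least $p\,\nu(\gamma-s)=4\nu$. On the original instance, with probability at least $1/2$, the algorithm stops within $M$ draws and returns at most $3\nu/2$. By coupling, it does so on the modified instance with probability at least $1/2-Mp$. There this answer is wrong, so $Mp\ge1/4$. ∎

A small near-miss ratio does not by itself make certification easy.

**Proposition 2 (Structure is needed).** *Fix $s>0$. Unless $\mathrm{RP}=\mathrm{NP}$, no randomized algorithm finds a violating input with probability $1/2$ in time polynomial in the instance size and $H_s$ for either of the following variants:*

*(a) each agent may take up to three tasks, and the violation is a large optimal value;*

*(b) each agent takes at most one task, and the violation is a large number of idle tasks.*

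*Here $H_s$ refers to the monitored quantity. The claim holds with two equally likely score vectors per agent and scores in $\{-1,0,1,2\}$.*

*Proof.* Consider graphs with $v$ vertices, maximum degree three and no isolated vertex. For some constant $\eta>0$, it is NP-hard to distinguish independence number at least $k+\eta v$ from independence number below $k$ (Berman and Karpinski, 1999). All tasks below have unit capacity.

For (a), the agents are the vertices. There is one task for each edge and a private task for each vertex. An *active* vertex scores $1$ on its incident edges. An *inactive* vertex scores its degree minus one on its private task. All other scores are zero. If $A$ is the active set, the optimal value is a constant plus $|A|$ minus the number of edges inside $A$. We discard the constant.

For (b), the agents are the edges and the tasks are the vertices. Each edge scores $1$ on a uniformly chosen endpoint, $0$ on an outside option and $-1$ elsewhere. The idle tasks are the vertices that no edge chose.

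In both cases, the maximum of the monitored quantity is the independence number, and it is attained with probability at least $2^{-3v/2}$. Consider the thresholds $k+ls$ for $1\le l\le q=\lfloor\eta v/s\rfloor$. If the independence number is large, their near-miss ratios have product at most $2^{3v/2}$. One of them is therefore at most $2^{3v/(2q)}=O(1)$. If it is small, none of these thresholds has a violating input. Running the algorithm at every threshold with a polynomial time limit distinguishes the two cases. ∎

## 4. Assignment Pipeline and Optimal-Value Geometry.

Fix $\lambda\ge0$ and put $\kappa=e^{\lambda R}$. The *weight* of a collection of $n$ score vectors is $e^{\lambda F}$. Replacing one vector changes the weight by a factor of at most $\kappa$. A *list* is an indexed family of $N\ge2$ score vectors, in which repeated vectors count as different entries.

We use two published results.

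1. M-convexity is preserved by transformation through a network, by restriction to a box and by the reflection $x\mapsto\mathbf 1-x$ (Murota, 2003, Sections 6.4 and 9.6). Hence, for any finite family $E$ of score vectors, the function $E\setminus T\mapsto-F(T)$ on complements of $n$-subsets $T$ is M-convex.
2. If $\varphi$ is M-convex on the subsets of a fixed size, then $\sum_D e^{-\lambda\varphi(D)}\prod_{e\in D}z_e$ is a Lorentzian polynomial. Lorentzian polynomials are closed under differentiation and nonnegative linear substitutions. The Hessian of a Lorentzian quadratic has at most one positive eigenvalue (Brändén and Huh, 2020, Section 2 and Theorem 3.14).

**Lemma 1 (Two-deletion inequality).** *Fix $r\le n$ lists and $q=n-r+2$ further score vectors $v_1,\dots,v_q$. For $i\ne j$, let $M_{ij}$ be the mean weight of the collection formed by the $v_l$ with $l\ne i,j$ and one independent uniform entry from each list. Set $M_{ii}=0$. If $s\ne t$ and $h\in\mathbb R^q$ has $h_s=h_t=0$, then*

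$$
h^\top Mh\le\frac{2\,(Mh)_s(Mh)_t}{M_{st}}.
$$

*Proof.* Let $E$ consist of all $q+rN$ vectors. The polynomial $\sum_{|T|=n}e^{\lambda F(T)}\prod_{e\notin T}z_e$ is Lorentzian. Substitute a single variable for the variables of each list, differentiate $N-1$ times in each new variable, and set the new variables to zero. The surviving terms are those in which $T$ has exactly one entry from every list. They form a positive multiple of $z^\top Mz$. Thus $M$ has at most one positive eigenvalue.

Define

$$
\tilde h=h-\frac{(Mh)_t}{M_{st}}e_s-\frac{(Mh)_s}{M_{st}}e_t .
$$

Then $(M\tilde h)_s=(M\tilde h)_t=0$. So $\tilde h$ is $M$-orthogonal to $e_s+e_t$, on which the quadratic form is positive. It follows that

$$
0\ge\tilde h^\top M\tilde h=h^\top Mh-2(Mh)_s(Mh)_t/M_{st}. \qquad ∎
$$

Changing one agent's score vector changes the weighted law of all the other agents. The next lemma writes this change as a sum of terms, each of which has mean zero in the entry of a single agent.

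**Lemma 2 (Single-agent decomposition).** *Fix $r\le n-1$ lists, $n-1-r$ background vectors, and two further vectors $\alpha,\beta$. Let $y_1,\dots,y_r$ be independent uniform entries of the lists. Let $W^\alpha(y)$ be the weight of the background together with $\alpha,y_1,\dots,y_r$, and let $Z^\alpha=\mathbb EW^\alpha$. Define $W^\beta$ and $Z^\beta$ likewise. Let $W_k(y)$ be the weight when both $\alpha$ and $\beta$ are present and $y_k$ is deleted.*

*There are functions $h_k(y_1,\dots,y_k)$, each with mean zero in $y_k$, such that*

$$
\frac{W^\alpha}{Z^\alpha}-\frac{W^\beta}{Z^\beta}=\sum_{k=1}^r h_kW_k,\qquad \mathbb E[h_k^2W_k]\le\frac{N\kappa}{Z^\beta}. \tag{2}
$$

*Proof.* Put $y_{-1}=\alpha$, $y_0=\beta$, $W_{-1}=W^\beta$ and $W_0=W^\alpha$. Then every $W_i$ is the weight with $y_i$ deleted. Let $\mathcal F_k$ be generated by $y_1,\dots,y_k$. Set $h_{-1}=1/Z^\beta$ and $h_0=-1/Z^\alpha$, and define recursively

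$$
G_k=\mathbb E\Big[\sum_{i<k}h_iW_i\,\Big|\,\mathcal F_k\Big],\qquad D_k=\mathbb E[W_k\mid\mathcal F_k],\qquad h_k=-\frac{G_k}{D_k}.
$$

By construction, $\mathbb E[\sum_{i\le k}h_iW_i\mid\mathcal F_k]=0$ for $0\le k\le r$. The case $k=r$ is the identity in (2). The case $k-1$ gives $\mathbb E[G_k\mid\mathcal F_{k-1}]=0$. Since $D_k$ does not depend on $y_k$, the function $h_k$ has mean zero in $y_k$.

To bound the second moment, fix $k$ and condition on $\mathcal F_{k-1}$. Take two different entries $s,t$ of list $k$. Apply Lemma 1 to the lists $k+1,\dots,r$, with the background, $y_{-1},\dots,y_{k-1}$, $s$ and $t$ as the further vectors. Give $y_i$ the coefficient $h_i$ and all other vectors the coefficient zero. Writing $G_k(s)$ for the value of $G_k$ at $y_k=s$, we have

$$
M_{st}=D_k,\qquad (Mh)_s=G_k(t),\qquad (Mh)_t=G_k(s).
$$

Therefore $-2G_k(s)G_k(t)/D_k\le-h^\top Mh$.

The $N$ values of $G_k$ sum to zero. Hence the average of $-G_k(s)G_k(t)$ over ordered pairs $s\ne t$ equals $\mathbb E[G_k^2\mid\mathcal F_{k-1}]/(N-1)$. Also, $\mathbb E[G_k^2/D_k]=\mathbb E[h_k^2W_k]$. Taking expectations gives

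$$
\frac{2}{N-1}\,\mathbb E[h_k^2W_k]\le-2\sum_{-1\le i<j<k}\mathbb E[h_ih_jW_{ij}].
$$

Here $W_{ij}$ is the weight when $y_i$ and $y_j$ are deleted and list $k$ contributes a uniform pair of different entries.

If $j\ge1$, then neither $h_i$ nor $W_{ij}$ depends on $y_j$, while $h_j$ has mean zero in $y_j$. All such terms vanish. Only $(i,j)=(-1,0)$ remains, so the right side equals $2\,\mathbb EW_{-1,0}/(Z^\alpha Z^\beta)$. Replacing the second entry of list $k$ by $\alpha$ shows that $\mathbb EW_{-1,0}\le\kappa Z^\alpha$. This proves (2). ∎

## 5. Violation Characterization.

### 5.1. The Tempered Sampler.

Define

$$
W(x)=e^{\lambda f(x)},\qquad Z=Z(\lambda)=\mathbb E_PW,\qquad \pi_\lambda(dx)=\frac{W(x)}{Z}P(dx).
$$

One step of the *tempered sampler* stays put with probability $1/2$. Otherwise it picks a uniform agent $k$ and redraws that agent's input from $P_k$. It accepts the resulting point $x'$ with probability $\min\{1,W(x')/W(x)\}$. A step takes at most one solve, and the chain is reversible for $\pi_\lambda$.

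For $X\sim P$, let $X^k$ be $X$ with coordinate $k$ redrawn. Put

$$
\mathcal E_k(g)=\frac1{2Z}\,\mathbb E\big[\min\{W(X),W(X^k)\}\,(g(X)-g(X^k))^2\big],\qquad \mathcal E=\sum_{k=1}^n\mathcal E_k .
$$

The Dirichlet form of the sampler is $\mathcal E/(2n)$.

**Theorem 1 (Rapid mixing).** *For every $\lambda\ge0$ and every bounded measurable $g$,*

$$
\mathrm{Var}_{\pi_\lambda}(g)\le8n^3\kappa^3\,\mathcal E(g). \tag{3}
$$

*Started from $P$, the sampler is within total variation $\tau$ of $\pi_\lambda$ after $\lceil16n^4\kappa^3(n\log\kappa+\log(1/\tau))\rceil$ steps.*

*Proof.* We first treat lists and then general distributions.

*Step 1: each $P_i$ is uniform on a list of $N$ entries.* Fix $j$. Draw $x_{<j}$ from its marginal under $\pi_\lambda$. Given $x_{<j}$, draw $\alpha$ and $\beta$ independently from the conditional law of $x_j$. Let $\pi^\alpha$ be the conditional law of $y=x_{>j}$ given $(x_{<j},\alpha)$, and let $g^\alpha(y)=g(x_{<j},\alpha,y)$. The martingale decomposition of the variance gives

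$$
\mathrm{Var}_{\pi_\lambda}(g)=\frac12\sum_j\mathbb E\big(\pi^\alpha g^\alpha-\pi^\beta g^\beta\big)^2
\le\sum_j\Big[\mathbb E\big(\pi^\alpha(g^\alpha-g^\beta)\big)^2+\mathbb E\big(\pi^\alpha g^\beta-\pi^\beta g^\beta\big)^2\Big]. \tag{4}
$$

For the first term, apply Jensen's inequality. The point $(x_{<j},\alpha,y)$ has law $\pi_\lambda$. The conditional density of $\beta$ with respect to $P_j$ is at most $\kappa$, and $W(X)\le\kappa\min\{W(X),W(X^j)\}$. The term is therefore at most $2\kappa^2\mathcal E_j(g)$.

For the second term, fix $x_{<j},\alpha,\beta$, and use Lemma 2 with $x_{<j}$ as the background. Let $\mathbb E_y$ denote the uniform average over $y$, and $\mathbb E_k$ the average over the entry of agent $k$. Since $\mathbb E_k[h_kW_k]=0$,

$$
\pi^\alpha g^\beta-\pi^\beta g^\beta=\sum_{k>j}\mathbb E_y\big[h_kW_k\,(g^\beta-\mathbb E_kg^\beta)\big].
$$

The weight $W_k$ does not depend on $y_k$, and $W_k\le\kappa W^\beta$ for every value of $y_k$. The Cauchy–Schwarz inequality and (2) now give

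$$
(\pi^\alpha g^\beta-\pi^\beta g^\beta)^2\le\frac{(n-1)N\kappa^2}{2Z^\beta}\sum_{k>j}\mathbb E\big[\min\{W^\beta(y),W^\beta(y^k)\}\,(g^\beta(y)-g^\beta(y^k))^2\big],
$$

where $y$ is uniform and $y^k$ has coordinate $k$ redrawn. The pair $(x_{<j},\beta)$ has density $Z^\beta/Z$ with respect to the uniform law. After averaging, the second term in (4) is at most $(n-1)N\kappa^2\sum_{k>j}\mathcal E_k(g)$. Summing over $j$ yields

$$
\mathrm{Var}_{\pi_\lambda}(g)\le\big(2+(n-1)^2N\big)\kappa^2\mathcal E(g)\le n^2N\kappa^2\,\mathcal E(g). \tag{5}
$$

*Step 2: arbitrary $P_i$.* Let $N=\lceil2n(2\kappa-1)\rceil$, so that $2\le N\le4n\kappa$. Draw a list of $N$ independent inputs from each $P_i$, and call the resulting array $Y$. For $J\in[N]^n$, let $Y_J$ be the input that uses entry $J_i$ for agent $i$. Let $\hat Z$, $\hat\pi$ and $\hat{\mathcal E}$ be the normalizer, tempered law and form of this list model. We multiply (5) by $\hat Z$ and average over $Y$.

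On the right side, $\mathbb E[\hat Z\hat{\mathcal E}(g)]=(1-1/N)Z\,\mathcal E(g)$. On the left side, with $J,J'$ independent and uniform,

$$
\mathbb E[\hat Z\,\mathrm{Var}_{\hat\pi}(g)]=\frac12\,\mathbb E\Big[\frac{W(Y_J)W(Y_{J'})\,(g(Y_J)-g(Y_{J'}))^2}{\hat Z}\Big].
$$

Keep only the event that $J_i\ne J'_i$ for all $i$. It has probability $(1-1/N)^n$, and on it $Y_J$ and $Y_{J'}$ are independent draws from $P$.

Condition on $J,J'$ and these two draws. A third uniform index hits a conditioned entry with probability $2/N$ in each coordinate, independently. Each hit multiplies the mean weight by at most $\kappa$. So the conditional mean of $\hat Z$ is at most $Z(1+2(\kappa-1)/N)^n$. By Jensen's inequality for $1/\hat Z$,

$$
\mathbb E[\hat Z\,\mathrm{Var}_{\hat\pi}(g)]\ge\frac{(1-1/N)^n}{(1+2(\kappa-1)/N)^n}\,Z\,\mathrm{Var}_{\pi_\lambda}(g).
$$

The fraction is at least $1-n(2\kappa-1)/N\ge1/2$. Hence $\mathrm{Var}_{\pi_\lambda}(g)\le2n^2N\kappa^2\mathcal E(g)$, which gives (3).

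Finally, the chain is lazy and has spectral gap at least $1/(16n^4\kappa^3)$. Since $dP/d\pi_\lambda\le\kappa^n$, the usual $L^2$ contraction gives the mixing bound. ∎

### 5.2. A Reverse Chernoff Inequality.

Let $B(t)=\inf_{\lambda\ge0}Z(\lambda)e^{-\lambda t}$ be the Chernoff bound. It is loose when the tempered law jumps from values well below $t$ to values well above $t$. Theorem 1 limits such jumps, because the sampler must cross the level $t$ in order to mix.

**Theorem 2 (Reverse Chernoff inequality).** *For every $t$,*

$$
\nu(t)\le B(t)\le32n^4\,\nu(t-3R). \tag{6}
$$

*More precisely, if $\nu(t)>0$, then some $\lambda_t\ge0$ satisfies*

$$
Z(\lambda_t)e^{-\lambda_t(t+3R)}\le32n^4\nu(t)\qquad\text{and}\qquad e^{\lambda_t\Delta}\,\nu(t+\Delta)\le1\ \text{ for all }\Delta>0. \tag{7}
$$

*Proof.* If $\nu(t)\ge1/2$, take $\lambda_t=0$. Suppose that $0<\nu(t)<1/2$. The probability $\pi_\lambda(f\ge t)$ is continuous in $\lambda$. It tends to one as $\lambda\to\infty$, because $\mathbb E_P[e^{\lambda(f-t)};f<t]\to0$. Choose $\lambda=\lambda_t$ at which it equals $1/2$.

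Apply (3) to $g=\mathbf 1[f\ge t]$, whose variance is $1/4$. The event $g(X)\ne g(X^k)$ has probability at most $2\nu(t)$, and on it the smaller weight is below $e^{\lambda t}$. Thus $\mathcal E_k(g)\le e^{\lambda t}\nu(t)/Z$, and

$$
\tfrac14\le8n^4e^{3\lambda R}\,e^{\lambda t}\nu(t)/Z .
$$

This is the first part of (7). The second follows from

$$
e^{\lambda(t+\Delta)}\nu(t+\Delta)\le\mathbb E_P[W;f\ge t]=\mathbb E_P[W;f<t]\le e^{\lambda t}.
$$

The left inequality in (6) is Markov's. The right one is (7) at $t-3R$ when $\nu(t-3R)>0$. When $\nu(t-3R)=0$, we have $B(t)=0$. ∎

### 5.3. The Violation Certificate and Sampler.

A *trial* at $\lambda$ draws $X\sim\pi_\lambda$ and accepts it with probability $\mathbf 1[f(X)\ge\gamma]\,e^{-\lambda(f(X)-\gamma)}$. An accepted draw has law $Q$, and the acceptance probability is

$$
A(\lambda)=\nu e^{\lambda\gamma}/Z(\lambda). \tag{8}
$$

Algorithm 1 searches for a value of $\lambda$ that balances acceptance against mixing. It needs no prior knowledge of the rate or the near-miss ratio. Below, $c$ is a large absolute constant. Every draw from a tempered law is produced by a fresh run of the sampler with accuracy $\tau=(\varepsilon\delta/(nK))^c$.

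> **Algorithm 1: Violation Certificate and Sampler**
>
> **Require:** threshold $\gamma$, range $R$, accuracy $\varepsilon$, failure probability $\delta$.
>
> **Stage 1: Pilot.**
> 1. For $K=2,4,8,\dots$, go through all $\lambda=j/(nR)$ with integer $j\ge0$ and $\rho:=e^{3\lambda R}/K\le1$.
> 2. Run $\lceil c\rho^{-1}\log(nK/\delta)\rceil$ trials at $\lambda$. If the accepted fraction is at least $2\rho$, fix $K,j,\lambda,\rho$ and go to Stage 2.
>
> **Stage 2: Certificate.**
>
> 3. Estimate $A(\lambda)$ by the accepted fraction $\hat A$ of $\lceil c\rho^{-1}\varepsilon^{-2}\rceil$ new trials.
> 4. For $0\le l<j$, let $\hat r_l$ be the mean of $e^{f/(nR)}$ over $\lceil cj\varepsilon^{-2}\rceil$ draws from $\pi_{l/(nR)}$.
> 5. Form $e^{-\lambda\gamma}\hat A\prod_l\hat r_l$. Output the median $\hat\nu$ of $\lceil c\log(1/\delta)\rceil$ independent repetitions.
>
> **Stage 3: Sampler.**
>
> 6. For each requested sample, run trials at $\lambda$ until one is accepted.

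**Theorem 3 (Certification at near-miss cost).** *Let $\varepsilon,\delta\in(0,1/2)$, and put*

$$
H^*=\min\Big\{\frac{\nu(\gamma-6R)}{\nu(\gamma)},\ \inf_{\Delta>0}\nu(\gamma+\Delta)^{-6R/\Delta}\Big\}.
$$

*With probability at least $1-\delta$, Algorithm 1 has both of the following properties.*

*(i) It returns $\hat\nu$ with $|\hat\nu-\nu|\le\varepsilon\nu$ after $\tilde O(n^{11}H^*\varepsilon^{-2})$ solves and draws.*

*(ii) It then produces independent violating inputs, each within total variation $\varepsilon$ of $Q$, at an expected cost of $\tilde O(n^9H^*)$ solves and draws each.*

*The notation $\tilde O$ hides powers of $\log(nH^*/(\varepsilon\delta))$. There is no other dependence on $\nu$, on $m$, or on the number of basis regions.*

*Proof.* Define

$$
\Gamma(\lambda)=\frac{e^{3\lambda R}}{A(\lambda)}=\frac{Z(\lambda)e^{-\lambda(\gamma-3R)}}{\nu}.
$$

By (7) at $t=\gamma-6R$, we have $\Gamma(\lambda_{\gamma-6R})\le32n^4H_{6R}$. By (7) at $t=\gamma$, for every $\Delta>0$,

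$$
\Gamma(\lambda_\gamma)\le32n^4e^{6\lambda_\gamma R}\le32n^4\,\nu(\gamma+\Delta)^{-6R/\Delta}.
$$

The values of $f$ lie in an interval of length $nR$, and some of them reach $\gamma$. Hence $(\log\Gamma)'(\lambda)=\mathbb E_{\pi_\lambda}f-\gamma+3R\ge-nR$. Rounding $\lambda$ down to a multiple of $1/(nR)$ therefore multiplies $\Gamma$ by at most $e$. So some grid point $\lambda^\circ$ has $\Gamma(\lambda^\circ)\le32e\,n^4H^*$.

*Correctness.* The number of draws made at a given $K$ in Stages 1 and 2 is polynomial in $nK/(\varepsilon\delta)$. By the choice of $\tau$, all of them can be coupled to exact draws outside an event of probability $\delta/3$. We may thus treat them as exact.

By the binomial Chernoff bounds and a union bound, the following holds outside another event of probability $\delta/3$: every pilot test with $A(\lambda)<\rho$ fails, and every test with $A(\lambda)\ge4\rho$ succeeds. The test at $\lambda^\circ$ is of the second kind once $K\ge4\Gamma(\lambda^\circ)$. So Stage 1 ends with

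$$
A(\lambda)\ge\rho\qquad\text{and}\qquad K\le8\Gamma(\lambda^\circ)=O(n^4H^*).
$$

In Stage 2, the means of the $\hat r_l$ telescope to $Z(\lambda)$, so each repetition is unbiased by (8). The relative variance of $\hat A$ is at most $\varepsilon^2/c$. The values of $e^{f/(nR)}$ lie within a factor $e$ of each other, so each $\hat r_l$ has relative variance at most $e^2\varepsilon^2/(cj)$. The factors are independent, and for large $c$ their product has relative variance at most $\varepsilon^2/4$. Chebyshev's inequality and the median give the required accuracy outside an event of probability $\delta/3$.

In Stage 3, an error $\tau$ in the law of a trial changes the law of an accepted draw by at most $2\tau/A(\lambda)\le2\tau K\le\varepsilon$. The expected number of trials is at most $2/\rho$.

*Cost.* By Theorem 1, a draw at $\lambda$ costs $\tilde O(n^5e^{3\lambda R})=\tilde O(n^5\rho K)$. Each pilot test and each Stage 3 sample therefore costs $\tilde O(n^5K)$, and there are $\tilde O(n)$ pilot tests. Step 3 costs $\tilde O(n^5K\varepsilon^{-2})$. Step 4 uses $\tilde O(n^2\varepsilon^{-2})$ draws, each of cost $\tilde O(n^5K)$. Substituting $K=O(n^4H^*)$ completes the proof. ∎

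The second term in $H^*$ shows that the cost is polynomial unless the threshold is at the extreme edge of the distribution.

**Corollary 1 (Polynomial-time certification).** *Fix $\eta,b>0$. If $\nu(\gamma+\eta nR)\ge n^{-bn}$, then $H^*\le n^{6b/\eta}$, and Algorithm 1 uses a number of solves polynomial in $n$ and $1/\varepsilon$. If every $P_i$ is uniform on $N$ scenarios and $\gamma\le\max f-\eta nR$, then $H^*\le N^{6/\eta}$.*

*Proof.* Take $\Delta=\eta nR$. In the second case, $\nu(\gamma+\Delta)\ge N^{-n}$. ∎

## 6. An Application Pipeline: Task Assignment under Gaussian Forecast Errors.

Let worker $i$ have features $X_i\sim\mathcal N(x_{0,i},\Sigma_i)$, let the predictor be affine, and let task $j$ have integer capacity $k_j$. By linear programming duality,

$$
f(x)=\min\Big\{\sum_i s_i+\sum_j k_jp_j:\ s_i+p_j\ge\theta_i(x_i)(j)\ \text{ for all } i,j,\quad p\ge0\Big\}.
$$

This is a pipeline of the form studied by Birbil and Chi (2026). It has a predicted right-hand side, a block-diagonal input covariance, and a cap on the optimal cost. Its single-region description can fail completely. With $n$ unit-capacity tasks and independent identically distributed scores, all $n!$ assignments are equally likely to be optimal, even given a violation.

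Gaussian scores are unbounded, but clipping them has a negligible effect relative to the rate. The next result also applies to regret, since the transformation in Section 2.2 keeps the score vectors Gaussian.

**Corollary 2 (Gaussian certificate).** *Fix $b\ge1$ and put $L=\sqrt{\log(2nm)}$. In place of Assumption 2, let the score vectors be independent Gaussian vectors whose entries have variance at most $1$ and mean at most $bL$ in absolute value. Suppose that $\gamma\le bnL$. Suppose also that some assignment $a$ has $C(\ell(a))\le bnL$ and uses at least $n/b$ scores of variance at least $1/b$. Then the rate can be estimated to relative error $\varepsilon$ with probability $3/4$, and $Q$ can be sampled within total variation $\varepsilon$, with a number of solves polynomial in $n$, $m$ and $1/\varepsilon$.*

The proof is in the Appendix. The corollary reaches rates as small as $(nm)^{-\Theta(n)}$, and it needs neither a non-degenerate deployed vertex nor a small perturbation. The samples also supply the explanatory part of an audit. Their averages estimate any bounded statistic under $Q$, such as the probability that a given worker should have been placed differently when the regret limit is breached.

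## 7. Discussion.

**Where the structure enters.** The exchange property is used only in Lemma 1. Linearity of the predictor plays no role, because the argument treats each realized score vector as an element of a valuated matroid. Independence is used to recombine draws across agents, which is how polynomially many draws come to represent exponentially rare scenarios.

**A consequence for chance constraints.** The Bernstein approximation replaces the constraint $\nu(\gamma)\le\alpha$ by $B(\gamma)\le\alpha$. Theorem 2 bounds its conservatism for assignment pipelines. Every design with $\nu(\gamma-3R)\le\alpha/(32n^4)$ passes the test.

**What remains open.** The exponent of $n$ in Theorem 3 is large. The theorem establishes tractability and does not predict practical running times. The lower bound of Proposition 1 uses a window of at most $R$, while the upper bound uses $6R$. Hard constraints that can only be encoded by very large scores make $R$ large and the guarantee weak. Finally, we certify optimal values and regrets, and not an arbitrary linear function of the re-solved decision. Proposition 2(b) shows that the latter is NP-hard for general predictors, so any extension must restrict the criterion or the inputs.

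## 8. Conclusion.

For assignment pipelines with independent agents, rare violations of a value or regret limit can be certified across all basis regions at once. The cost is a polynomial in the number of agents times the number of near misses per violation. The same tempered sampler gives the rate and the violating inputs, for any predictor and any input distributions with bounded scores. This answers the multi-region question of Birbil and Chi for a central class of predict-then-optimize models.

## References

Anari, N., Liu, K., Oveis Gharan, S., and Vinzant, C. (2019). Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *Proceedings of STOC*.

Andrieu, C., Lee, A., and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2).

Au, S.-K. and Beck, J. L. (2001). Estimation of small failure probabilities in high dimensions by subset simulation. *Probabilistic Engineering Mechanics*, 16(4).

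Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *Proceedings of ICALP*.

Bernard, L., Cohen, A., Guyader, A., and Malrieu, F. (2022). Recursive estimation of a failure probability for a Lipschitz function. arXiv:2107.13369.

Birbil, Ş. İ. and Chi, W. (2026). Local violation certification for linear predict-then-optimize pipelines. arXiv:2608.04474.

Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Annals of Mathematics*, 192(3).

Chen, X. and Liu, K. (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

Elmachtoub, A. N. and Grigas, P. (2022). Smart "predict, then optimize". *Management Science*, 68(1).

Feng, W., Fu, Y., and Guo, H. (2026). Approximating two-terminal network reliability. arXiv:2608.02523.

Hartmann, A. K. (2002). Sampling rare events: Statistics of local sequence alignments. *Physical Review E*, 65, 056102.

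Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM Journal on Computing*, 18(6).

Jerrum, M., Sinclair, A., and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51(4).

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Nemirovski, A. and Shapiro, A. (2006). Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17(4).

OpenAI (2026). Approximate counting of common bases of two matroids. Preprint, github.com/openai/math.

Owen, A. B., Maximov, Y., and Chertkov, M. (2019). Importance sampling the union of rare events with an application to power systems analysis. *Electronic Journal of Statistics*, 13(1).

Wang, Q., Katsevich, A., and Tong, S. (2026). Geometry-informed importance sampling for rare events. arXiv:2610.27442.

## APPENDIX

**Proof of Corollary 2.** The constants $c_1,c_2$ below depend only on $b$, and $c_2$ is chosen after $c_1$. Let $T=c_2\sqrt{\log(2nm/\varepsilon)}$ and clip every score to $[-T,T]$. The clipped pipeline satisfies Assumption 2 with $R=2T$. We mark its quantities with a bar.

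*Cost of the clipped pipeline.* Consider the scores used by the assignment $a$. Each one of variance at least $1/b$ exceeds $4b^2L$ with probability at least $e^{-c_1L^2}$. Each remaining one is at least $-bL$ with probability at least $1/2\ge e^{-c_1L^2}$. These events are independent. If all of them occur and $T\ge4b^2L$, then

$$
\bar f\ge4bnL-bnL-bnL\ge\gamma+nL .
$$

Hence $\bar\nu(\gamma+nL)\ge e^{-c_1nL^2}$. Taking $\Delta=nL$ gives $\bar H^*\le e^{12c_1LT}$, which is polynomial in $n$, $m$ and $1/\varepsilon$. Moreover, the tilt $\lambda=\lambda_\gamma$ from (7) satisfies

$$
\lambda\le c_1L,\qquad \kappa=e^{2\lambda T}\le e^{2c_1LT},\qquad \bar Ze^{-\lambda\gamma}\le32n^4\kappa^3\,\bar\nu(\gamma).
$$

*Effect of clipping.* Let $\xi_i$ be the largest amount by which a score of agent $i$ is clipped, and let $\zeta=\max_i\mathbb E[e^{\lambda\xi_i};\xi_i>0]$. Take $T\ge2\max\{b,c_1\}L$. Each of an agent's $2m$ one-sided excesses is stochastically at most $(G-T/2)_+$ for a standard normal $G$. Since $\lambda\le T/2$,

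$$
\zeta\le2m\,\mathbb E\,e^{(T/2)(G-T/2)}=2me^{-T^2/8}.
$$

On the symmetric difference of $S$ and $\bar S$, some $\xi_i$ is positive and $\bar f+\sum_i\xi_i\ge\gamma$. Fixing the inputs of a set $I$ of agents multiplies the mean of $e^{\lambda\bar f}$ by at most $\kappa^{|I|}$. Summing over the possible nonempty sets $I=\{i:\xi_i>0\}$ gives

$$
P(S\triangle\bar S)\le\bar Ze^{-\lambda\gamma}\big((1+\kappa\zeta)^n-1\big).
$$

For large $c_2$ we have $n\kappa\zeta\le1$, so the last factor is at most $2n\kappa\zeta$. Therefore

$$
\frac{P(S\triangle\bar S)}{\bar\nu(\gamma)}\le128\,n^5m\,e^{8c_1LT-T^2/8}\le\frac{\varepsilon}{10}
$$

once $c_2$ is large enough. The two rates then agree within a factor $1\pm\varepsilon/10$, and the two violation distributions are within total variation $\varepsilon/5$. Apply Theorem 3 to the clipped pipeline with accuracy and failure probability both equal to $\varepsilon/10$. ∎
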